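# Partitioning Arrangements with Few Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any $n$ lines in general position there are two lines whose four quadrants are each avoided by about $n/4$ of them. We ask how many hyperplanes such a partition needs in $R^d$. Given a large set of hyperplanes in general position, we choose $k$ others so that every cell they form is avoided by as large a fraction of the set as possible. We show that the worst-case fraction has a threshold near $k=d^{3/2}$. For $k=d^{\beta}$ with fixed $1<\beta<3/2$ it is $d^{-(3/2-\beta+o(1))d}$, while $O(d^{3/2})$ hyperplanes guarantee $1/(2d+2)$. The least $k$ that guarantees any positive fraction is $\Theta(d)$, and is at least $(2-o(1))d$. We give applications to prune-and-search, weak cuttings, and batches of membership queries.

## 1 Introduction

Let $L$ be a set of $n>d$ hyperplanes in $R^d$, $d\ge 2$. We assume *general position*: no $d+1$ of them share a point or are parallel to a common line. We want to locate an unknown point, such as the optimum of a function defined by $L$, in the arrangement of $L$. A *sidedness test* on any hyperplane of our choice returns a closed side that contains the point.

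Langerman and Steiger [10] base their method for planar optimization on a partition lemma: there are two lines such that each of their quadrants is avoided by $\lfloor n/4\rfloor$ lines of $L$. Two tests, both fixed in advance, therefore prune a quarter of $L$. We ask what $k$ tests fixed in advance can prune in $R^d$. This calls for two notions.

**Partition:** A set $H$ of hyperplanes is an *$\alpha$-partition* of $L$ if every closed cell of the arrangement of $H$ is disjoint from at least $\alpha n$ members of $L$. (In [10], $\alpha$ is a count rather than a fraction.)

**Pruning fraction:** $\alpha_d(k)$ is the supremum of the $\alpha$ for which every sufficiently large $L$ in general position has an $\alpha$-partition with at most $k$ hyperplanes.

Thus $\alpha_2(2)\ge 1/4$. In the following statements $c$ and $C$ are positive absolute constants, and logarithms are natural.

**Theorem 1.** *For all $d\ge2$ and $k\ge1$,*
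$$\alpha_d(k)\le\left(\frac{Ck\sqrt{\log d}}{d^{3/2}}\right)^{d}.$$

**Theorem 2.** *If $Cd\log^2 d\le k\le d^{3/2}$, then*
$$\alpha_d(k)\ge\left(\frac{ck}{d^{3/2}}\right)^{d}.$$
*If $k\ge Cd^{3/2}$, then $\alpha_d(k)\ge 1/(2d+2)$. In both cases the partitions exist for every $n>d$.*

**Theorem 3.** *If $k\ge Cd$, then $\alpha_d(k)>0$. If $k<2d-1-2\sqrt{d\log(4d)}$, or if $k=d\ge5$, then $\alpha_d(k)=0$.*

For fixed $1<\beta<3/2$, the first two theorems give
$$\alpha_d(\lfloor d^\beta\rfloor)=d^{-(3/2-\beta+o(1))d}.$$
They also show that the fraction climbs from below $2^{-d}$ to at least $1/(2d+2)$ while $k$ grows by a factor of only $O(\sqrt{\log d})$. We do not know whether this factor can be removed. Nor do we know whether polynomially many hyperplanes can guarantee $\alpha=1/2$. We count hyperplanes only, and make no claim about the time needed to find them.

The closest earlier work is by Kane, Lovett and Moran [9]. Their Lemma 3.10 implicitly gives an $\Omega(1/d)$-partition with $O(d^6\log^2 d)$ hyperplanes. The second part of Theorem 2 is a short combination of their margin argument with a tessellation of the sphere. The main new points are that its exponent $3/2$ is optimal, and what happens below it. Section 2 gives applications and further background, Section 3 the constructions, and Section 4 the hard arrangements.

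We work in homogeneous coordinates, with $D=d+1$. A point $p$ becomes $(p,1)$ and a hyperplane $a\cdot p=b$ becomes $(a,-b)$. So $L$ becomes a set $V$ of $n$ vectors in $R^D$, any $D$ of them independent. A finite set $T$ of vectors, viewed as linear *forms*, has a *region*
$$R_s=\{x: s_t\,t\cdot x\ge0\text{ for all }t\in T\}$$
for each $s\in\{\pm1\}^T$. A region with nonempty interior is a *chamber*. A vector $v$ *misses* a region if $v\cdot x\neq0$ for all nonzero $x$ in it. We use three elementary facts.

(F1) Every region lies in a chamber, as one sees by slightly moving a point of its relative interior. A vector that misses a chamber has a single sign on the chamber's nonzero points.

(F2) If every chamber is missed by $\alpha n$ vectors of $V$, then the forms other than multiples of $e_D$ define an $\alpha$-partition of $L$. The hypothesis survives small perturbations of $T$. This follows from (F1), because $v$ misses $R_s$ exactly when $\min_t s_t\,t\cdot x<0$ on the unit sphere of $v^\perp$.

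(F3) Conversely, let $T$ consist of $e_D$ and the vectors of $k$ hyperplanes. Up to sign, its chambers are the closed cones over their cells. If a member of $L$ avoids the interior of a cell, then its vector $v$, or $-v$, is nonnegative on the chamber. All but $O_{d,k}(1)$ such vectors miss the chamber. Indeed, an exception vanishes on an extreme ray or, if the chamber contains a line, on that line. At most $d$ vectors of $V$ vanish at a given nonzero point.

In particular, $\alpha_d(k)$ is the same whether cells are taken to be open or closed.

## 2 Some Applications

We describe four consequences, each preceded by its background.

**1. Equipartitions:** The literal extension of the planar lemma would use $d$ hyperplanes, with each orthant avoided by a $2^{-d}$ fraction of $L$. Langerman and Steiger ask about $d=3$, a case we do not treat. For equipartitions of points, Avis [1] used the moment curve to rule out $d\ge5$. We can say how many hyperplanes it takes to recover the fraction $2^{-d}$.

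**Lemma 1.** *For $d\ge5$, $d$ hyperplanes guarantee no positive fraction. The least $k$ with $\alpha_d(k)\ge2^{-d}$ is $\Omega(d^{3/2}/\sqrt{\log d})$ and $O(d^{3/2})$.*

*Proof.* Apply Theorems 3, 1 and 2, noting that $2^{-d}\le1/(2d+2)$ for $d\ge3$. □

**2. Pruning in rounds:** Megiddo's multidimensional search [12] chooses its tests one after another. So do Hopkins, Kane, Lovett and Mahajan [7], who locate a point with $O(d\log^2 d\,\log n)$ tests and bounded error probability. This amounts to $O(d\log^2d)$ tests per halving of $L$. By Theorem 1, that many simultaneous tests guarantee a fraction of at most $d^{-(1/2-o(1))d}$. Larger rounds do make progress.

**Lemma 2.** *For $L$ in general position, a closed cell containing the unknown point can be found in $O(d\log n)$ rounds of $O(d^{3/2})$ simultaneous sidedness tests.*

*Proof.* While more than $d$ hyperplanes remain, test a $1/(2d+2)$-partition of them and discard those that avoid the resulting cell. Test the last ones directly. □

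**3. Weak cuttings:** Har-Peled and Zheng [5] call $H$ a *weak $\varepsilon$-cutting* of $L$ if each open cell of $H$ meets at most $\varepsilon n$ members of $L$. They study its size as $\varepsilon\to0$ with $d$ fixed. We obtain a bound in terms of the dimension.

**Lemma 3.** *If $\varepsilon\le1-2^{-d}$, there are arbitrarily large sets of hyperplanes in $R^d$ all of whose weak $\varepsilon$-cuttings have size $\Omega(d^{3/2}/\sqrt{\log d})$.*

*Proof.* A weak $\varepsilon$-cutting is a $(1-\varepsilon)$-partition with open cells. Apply Theorem 1 with $k$ chosen so that the base is at most $1/3$. □

**4. A batch of membership queries:** Dually, $n$ points of $R^d$ are labeled by an unknown halfspace, and we may ask for the labels of arbitrary points [7, 9]. A label is *inferred* if all halfspaces consistent with the answers agree on it.

**Lemma 4.** *For $n>d$ points in general position, one batch of $O(d^{3/2})$ queries infers at least $n/(2d+2)$ labels. For each $k$ there are arbitrarily large point sets on which every batch of $k$ queries infers, for some halfspace, at most a fraction $(Ck\sqrt{\log d}/d^{3/2})^d+o(1)$ of the labels.*

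*Proof.* The proofs of Theorems 1 and 2 concern only vectors and forms. A vector with nonzero last coordinate is a multiple of some $(p,1)$. By (F2) we may perturb the forms of Section 3.1 to be of this type, and the random vectors of Section 4.1 are of this type almost surely. □

## 3 Building partitions

Forster [3] proved that if any $D$ of $n\ge D$ vectors in $R^D$ are independent, then some invertible linear map, followed by normalization, turns them into unit vectors with
$$\frac1n\sum_{v\in V}(v\cdot x)^2=\frac{|x|^2}{D}\qquad\text{for all }x. \tag{1}$$
Forms can be carried along by the same map. So in this section $V$ consists of unit vectors satisfying (1).

### 3.1 Small cells

Up to a logarithmic factor, the next lemma is familiar from one-bit sensing [8]. We include a proof of the version we need.

**Lemma 5.** *For $m\ge2$ and $0<\varepsilon\le1$, there is a set of at most $C_1m/\varepsilon$ forms on $R^m$ such that any two unit vectors in a common region are within distance $\varepsilon$. The constant $C_1$ is absolute.*

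*Proof.* For a $2\times m$ matrix $G$ and $a,b\in R^m$, let $Z$ be the $2\times2$ matrix $(Ga,Gb)$. Call $G$ *good* for $(a,b)$ if $\|Z\|_F^2<\frac52\det Z$. Then $Z$ is invertible and the ratio of its singular values is less than 2. Hence $Z^{-1}$ at most doubles angles.

For orthonormal $a,b$, a standard Gaussian $G$ is good with an absolute probability $p_0>0$. Goodness is one quadratic inequality in the $2m$ parameters $(a,b)$. By the bound on sign patterns of polynomials [11, Theorem 6.2.1], the sets of good matrices form a family of VC-dimension $O(m)$. The $\varepsilon$-net theorem [11, Theorem 10.2.4] then gives $O(m)$ matrices that include a good one for every orthonormal pair.

Take $q=\lceil2\pi/\varepsilon\rceil$ equally spaced lines through the origin of $R^2$, and pull their forms back through each of these matrices. Let $x,x'$ be unit vectors in a common region. Choose $G$ good for an orthonormal basis of a plane containing them. Then $Gx$ and $Gx'$ are nonzero and lie in one sector of angle $\pi/q$. So the angle between $x$ and $x'$ is at most $2\pi/q\le\varepsilon$. □

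Apply this with $m=D$ and $\varepsilon=1/\sqrt{2D}$, which takes $O(d^{3/2})$ forms. Fix a unit vector $x$ in a chamber, and let $f$ be the fraction of $v\in V$ with $|v\cdot x|>\varepsilon$. As in [9], equation (1) gives $1/D\le f+\varepsilon^2$, so $f\ge1/(2D)$. Each of these vectors misses the chamber. This proves the second part of Theorem 2.

### 3.2 Selectors

With fewer forms, Lemma 5 leaves the chambers too wide for that argument. We will instead choose $O(d)$ special vectors and certify, on each chamber, that one of them stays away from zero.

Call a set of forms on $R^N$ a *$\tau$-selector*, $0<\tau\le1$, if for each region there is an index $i$ such that $|y_i|\ge\tau|y|$ throughout the region. Below, $N=2^h$ with $h\ge1$.

**Lemma 6.** *There is a $1/(2\sqrt N)$-selector with $O(N\log^2N)$ forms.*

*Proof.* Halve the set of coordinates recursively. For each resulting block $B$ of size at least 2, apply Lemma 5 to the subvector $y_B$, with $\varepsilon=1/(4h)$. Each of the $h$ levels uses $O(Nh)$ forms.

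Fix a nonzero $y$ in a region. Starting from the full block $B_0$, repeatedly pass to a half $B_{j+1}$ with $|y_{B_{j+1}}|\ge|y_{B_j}|/\sqrt2$. This ends at some $B_h=\{i\}$.

Let $y'$ be any nonzero vector of the same region. If $y'_{B_j}\ne0$, its normalization is within $\varepsilon$ of that of $y_{B_j}$. Therefore $|y'_{B_{j+1}}|\ge(1/\sqrt2-\varepsilon)|y'_{B_j}|>0$. By induction,
$$|y'_i|\ge N^{-1/2}(1-\sqrt2\,\varepsilon)^h\,|y'|\ge\frac{|y'|}{2\sqrt N}.\qquad\square$$

**Lemma 7.** *There is a $\tau_N$-selector with $O(N)$ forms, for some $\tau_N>0$.*

*Proof.* Let $g_1,\dots,g_{8N}$ be the rows of an $8N\times N$ matrix with no singular square submatrix, for instance a Cauchy matrix. Let $\Gamma$ be a graph on the $g_j$, of absolutely bounded degree, in which every set $S$ with $|S|\le2N$ has at least $|S|$ neighbors outside $S$. A fixed power of a bounded-degree expander [6] will do. Add nodes $e_1,\dots,e_N$ for the coordinate forms, and join $e_i$ to $g_{2i-1}$ and $g_{2i}$.

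There is a $\theta>0$ with the following property. For every $y\ne0$ there are an integer $r\ge1$ and a set $U$, made of $r$ of the $e_i$ and all but at most $r-1$ of the $g_j$, such that
$$|a\cdot y|>\theta\,|b\cdot y|\qquad\text{for all }a,b\in U. \tag{2}$$
To see this, take a unit vector with exactly $r$ nonzero coordinates. At most $r-1$ of the $g_j$ vanish on it. If $U$ is the set of nodes that do not vanish on it, then (2) holds in a neighborhood for some positive $\theta$. Cover the sphere by finitely many such neighborhoods and take the least $\theta$.

The selector consists of the forms $a\pm\theta b$ for all ordered pairs of adjacent nodes. Fix a region $R$, a nonzero $y\in R$, and its set $U$. For adjacent $a,b\in U$, the two forms $a\pm\theta b$ have the same strict sign at $y$. Hence $|a\cdot y'|\ge\theta|b\cdot y'|$ for every $y'\in R$. So if a node of $U$ vanishes at $y'$, then so does every node connected to it within $U$.

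Let $Z$ be the set of $g_j$ outside $U$. The $r$ coordinate nodes of $U$ have $2r$ distinct neighbors, more than $r$ of them outside $Z$. Suppose every component of $\Gamma-Z$ containing such a neighbor had fewer than $N$ nodes. Adding these components one at a time, we would reach a union $S$ with $r\le|S|\le2N$. All its outside neighbors in $\Gamma$ lie in $Z$, so $|Z|\ge r$, a contradiction.

Thus some $e_i\in U$ is connected within $U$ to $N$ of the $g_j$. These are independent, so $y'\in R$ and $y'_i=0$ force $y'=0$. Compactness and the finiteness of the set of regions give $\tau_N$. □

### 3.3 Clusters

The special vectors will be centroids of small clusters of $V$. They must retain the property (1), up to a constant, in every direction. Balls with randomly displaced centers achieve this. From now on, $N$ is the least power of two that is at least $76D$.

**Lemma 8.** *Let $0<\rho\le1/4$. There are subsets $A_1,\dots,A_N$ of $V$, not necessarily distinct, each of diameter at most $2\rho$ and size at least $(\rho/2)^Dn/(4D)$, whose centroids $u_i$ satisfy $\sum_i(u_i\cdot x)^2\ge|x|^2$ for all $x$.*

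*Proof.* Choose $v$ uniformly from $V$ and, independently, $\xi$ uniformly from the ball of radius $\rho$ about the origin. Put $z=v+\xi$. Given $z$, the vector $v$ is uniform on
$$A(z)=\{v'\in V:|v'-z|\le\rho\}.$$
So the centroid of $A(z)$ is $u=E[v\mid z]$.

For a unit vector $x$, the conditional mean $u\cdot x$ predicts $v\cdot x$ at least as well in mean square as $z\cdot x$ does. Therefore
$$E(u\cdot x)^2=\frac1D-E\big((v-u)\cdot x\big)^2\ge\frac1D-\frac{\rho^2}{D+2}\ge\frac{15}{16D}.$$

Call $A(z)$ *light* if it is smaller than the size required in the lemma. The density of $z$ is $|A(z)|/n$ divided by the volume of a ball of radius $\rho$, and $|z|\le2$. So $A(z)$ is light with probability at most $1/(4D)$.

Let $p_A$ be the probability that $A(z)=A$, and put $S=\sum p_Au_Au_A^T$, summed over the clusters that are not light. Since $|u_A|\le1$, we get $S\succeq I/(2D)$ and $\operatorname{tr}S\le1$.

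Batson, Spielman and Srivastava [2] proved that any sum $S$ of rank-one positive semidefinite $D\times D$ matrices can be given nonnegative weights, at most $4D$ of them nonzero, so that the new sum lies between $S$ and $9S$. We obtain at most $4D$ weights $\omega_A>0$ with
$$\sum\omega_Au_Au_A^T\succeq\frac{I}{2D},\qquad\sum\omega_A|u_A|^2\le9.$$
Since $|u_A|\ge1-2\rho\ge1/2$, the weights sum to at most 36.

List each cluster $\lceil2D\omega_A\rceil$ times. The list has at most $76D$ entries and satisfies the required inequality. Repeat entries to reach length $N$. □

### 3.4 Hyperplane pruning

We now combine the three constructions.

**Lemma 9.** *Suppose $R^N$ has a $\tau$-selector with $m$ forms. Let $T_0$ be a set of forms on $R^D$ such that unit vectors in a common region are within distance $\eta$. If $0<\rho\le1/4$ and $\rho\eta\le\tau/8$, then there are at most $m+|T_0|$ forms each of whose chambers is missed by at least $\tau(\rho/2)^Dn/(8D)$ vectors of $V$.*

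*Proof.* Take the clusters of Lemma 8. Pull the selector back through the map $x\mapsto(u_1\cdot x,\dots,u_N\cdot x)$, and add $T_0$. This map does not decrease norms. So each chamber $R$ has an index $i$ with $|u_i\cdot x'|\ge\tau$ for all unit $x'\in R$. The sign is constant by (F1), and by symmetry we take it to be positive.

Fix a unit $x\in R$, and write each $v\in A_i$ as $u_i+w$. The vectors $w$ have mean zero and length at most $2\rho$. If $f$ is the fraction of them with $w\cdot x\ge-\tau/2$, then
$$0\le2\rho f-(1-f)\tau/2.$$
Hence $f\ge\tau/(\tau+4\rho)\ge\tau/2$. For each of these $v$ and every unit $x'\in R$,
$$v\cdot x'=u_i\cdot x'+w\cdot x+w\cdot(x'-x)\ge\tau-\frac\tau2-2\rho\eta>0.$$
So at least $\tau|A_i|/2$ vectors miss $R$. □

Let $Cd\log^2d\le k\le d^{3/2}$ with $C$ large. The selector of Lemma 6 has at most $k/2$ forms, and $\tau\ge1/(25\sqrt D)$. Lemma 5 gives $T_0$ with at most $k/2$ forms and $\eta=2C_1D/k\le1$. We may therefore take $\rho=c'k/d^{3/2}$ for a small absolute $c'$.

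Lemma 9 gives the fraction $\frac{\tau\rho}{16D}(\rho/2)^d$. The first factor is $\Omega(d^{-2})$, and can be absorbed into the constant in the base. Theorem 2 follows. □

For the first part of Theorem 3, use the selector of Lemma 7, with $T_0$ empty, $\eta=2$ and $\rho=\tau_N/16$. This takes $O(d)$ forms and gives a positive fraction depending only on $d$. □

## 4 Arrangements that resist partitions

### 4.1 A polytope with few facets

We will draw $V$ from a polytope cut out by polynomially many slabs $|v\cdot x_j|\le1$. There are too many $x_j$ for $k$ tests to be tailored to all of them, but few enough for the polytope to have large volume.

We need three standard results.

- *Uniform sampling* [15]. For a family of VC-dimension $\nu\ge2$ and $0<\delta\le1/2$, any sample size above $O(\nu\delta^{-2}\log(\nu/\delta))$ gives, with probability at least $1/2$, all frequencies within $\delta$ of the true probabilities.
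- *The Blaschke–Santaló inequality* [13]. A convex body $Q=-Q$ in $R^D$ and its polar satisfy $\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ\le\kappa_D^2\le(2\pi e/D)^D$, where $\kappa_D$ is the volume of the unit ball.
- *Šidák's inequality* [14]. A centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of the measures of the slabs.

Combining the last two to estimate volumes is an idea of Gluskin [4].

Put $\psi(u)=-\log\Pr(|g|\le u)$, with $g$ standard normal. This is a decreasing bijection of $(0,\infty)$ with a finite integral $c_0$. The Gaussian density with covariance $\sigma^2I$ is at most $(2\pi\sigma^2)^{-D/2}$. So for unit vectors $t_i$ and positive $a_i,\sigma$, Šidák's inequality gives
$$\operatorname{vol}\{y:|t_i\cdot y|\le a_i\text{ for all }i\}\ge(2\pi\sigma^2)^{D/2}\exp\Big(-\sum_i\psi(a_i/\sigma)\Big). \tag{3}$$

Theorem 1 is trivial for $k>d^{3/2}$, so assume $k\le d^{3/2}$. Put $K=k+1$ and $\delta=1/(8K)$.

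For a unit vector $t$ and a uniformly random unit vector $x$, the density of $t\cdot x$ is at most $\sqrt{D/(2\pi)}$. Slabs have VC-dimension $O(D)$. Uniform sampling therefore gives unit vectors $x_1,\dots,x_M$, with $2\le M\le d^{O(1)}$, such that for a uniformly random index $j$,
$$\Pr\big(|t\cdot x_j|\le u\big)\le u\sqrt D+\delta\qquad\text{for all unit }t\text{ and }u\ge0. \tag{4}$$

Define
$$P=\{v\in R^D:|v\cdot x_j|\le1\text{ for all }j\}.$$
By (4) the $x_j$ span $R^D$, so $P$ is bounded. Apply (3) with $\sigma=(2\log M)^{-1/2}$ and use $\Pr(|g|>u)\le e^{-u^2/2}$. This gives
$$\operatorname{vol}P\ge\Big(\frac{\pi}{\log M}\Big)^{D/2}\Big(1-\frac1M\Big)^M\ge\frac14\Big(\frac{\pi}{\log M}\Big)^{D/2}. \tag{5}$$

**Lemma 10.** *Every set of at most $K$ forms has a chamber $R$ with the following property. All $v\in P$ that are nonnegative on $R$, or nonpositive on $R$, lie in one polytope $Q$ with at most $2K$ vertices and $\operatorname{vol}Q\le(C_2K/D^{3/2})^D$. The constant $C_2$ is absolute.*

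*Proof.* We may assume the forms are unit vectors $t_i$. Put $\sigma=\sqrt D/K$ and $u_0=\delta/\sqrt D$. Choose $j$ uniformly and let $U_i=|t_i\cdot x_j|$.

By (4), the probability that some $U_i\le u_0$ is at most $2\delta K=1/4$. Also by (4), $\Pr(u_0<U_i<u)\le2u\sqrt D$ for all $u>0$. Hence
$$E\big[\psi(U_i/\sigma)\,1_{U_i>u_0}\big]=\int_0^\infty\Pr\big(u_0<U_i<\sigma\psi^{-1}(\lambda)\big)\,d\lambda\le2c_0\sigma\sqrt D=\frac{2c_0D}{K}.$$
By Markov's inequality, the sum of these variables over $i$ exceeds $4c_0D$ with probability at most $1/2$. So there is an $x=x_j$ at which no form vanishes and
$$\sum_i\psi(|t_i\cdot x|/\sigma)\le4c_0D. \tag{6}$$

Put $p_i=t_i/(t_i\cdot x)$. The chamber containing $x$ is $R=\{y:p_i\cdot y\ge0\text{ for all }i\}$. Let $Q$ be the convex hull of the points $\pm p_i$.

If $v\in P$ is nonnegative on $R$, Farkas' lemma gives $v=\sum\lambda_ip_i$ with $\lambda_i\ge0$. Since $x$ is one of the $x_j$, we have $\sum\lambda_i=v\cdot x\le1$. Thus $v\in Q$. The nonpositive case is symmetric.

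If $Q$ has empty interior we are done. Otherwise its polar is
$$Q^\circ=\{y:|t_i\cdot y|\le|t_i\cdot x|\text{ for all }i\}.$$
By (3) and (6), this has volume at least $(2\pi D/K^2)^{D/2}e^{-4c_0D}$. The Blaschke–Santaló inequality gives the stated bound. □

Let $V$ consist of $n$ independent uniform points of $P$. Almost surely they represent hyperplanes in general position. A polytope with at most $2K$ vertices is an intersection of boundedly many halfspaces, so these polytopes have finite VC-dimension. For large $n$ we can therefore fix $V$ so that every such polytope $Q$ satisfies
$$|V\cap Q|\le\Big(\frac{\operatorname{vol}Q}{\operatorname{vol}P}+o(1)\Big)n.$$

Given any $k$ hyperplanes, apply Lemma 10 to their vectors together with $e_D$. By (F3) and (5), some cell has its interior avoided by at most a fraction
$$\left(\frac{Ck\sqrt{\log d}}{d^{3/2}}\right)^{d+1}+o(1)$$
of $L$, where $o(1)$ refers to $n\to\infty$. If the base is at most 1, we may lower the exponent to $d$. If not, there is nothing to prove. Theorem 1 follows. □

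### 4.2 The moment curve

For the rest of Theorem 3 we adapt the example of Avis [1]. We count the chambers that a vector can miss as it travels along the moment curve.

**Lemma 11.** *If $\alpha_d(k)>0$, then $k\ge d$ and*
$$\sum_{j=0}^{d-1}\binom kj\le d\binom{k+1}{d}. \tag{7}$$

*Proof.* Let $\gamma(r)=(1,r,\dots,r^d)$, and take $V=\{\gamma(1),\dots,\gamma(n)\}$ with $n$ large. By (F3), there is a set $T$ of $k+1$ forms each of whose chambers is missed by some $\gamma(r)$. By (F1), a chamber that contains a line cannot be missed. So $T$ spans $R^D$ and $k\ge d$.

By (F2) we may perturb $T$. We make any $d+1$ forms independent. We also make the span of any $d-1$ forms disjoint from the curve, which holds generically because such a span has codimension 2. There are now $\sum_{j\le d}\binom kj$ pairs of opposite chambers.

Call a chamber $R_s$ *positive at $r$* if $\gamma(r)\cdot x>0$ for all nonzero $x\in R_s$. Equivalently, $\gamma(r)$ is interior to the dual cone $R_s^*$ generated by the vectors $s_tt$. Each opposite pair contains a chamber that is positive somewhere.

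Call $r$ *critical* if $\gamma(r)$ lies in the span of $d$ forms. Each such span gives at most $d$ critical values, and positivity can change only at a critical value.

Let $r_0$ be below all critical values. The chambers positive at $r_0$ correspond to the bounded cells of a simple arrangement of $k+1$ hyperplanes in the $d$-dimensional space $\gamma(r_0)\cdot x=1$. There are $\binom kd$ of them.

For any other chamber $R_s$ that is positive somewhere, let $r_1$ be the infimum of the values at which it is positive. Then $\gamma(r_1)$ lies on a facet of $R_s^*$. This facet is generated by the $s_tt$ with $t$ in some $d$-element set $F\subset T$.

The pair $(F,r_1)$ determines $s$. The coefficients of $\gamma(r_1)$ in terms of $F$ are all nonzero, so they give $s_t$ for $t\in F$. Every other $s_tt$ lies strictly on the side of the span of $F$ that contains $\gamma(r)$ for $r$ slightly above $r_1$.

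There are at most $d\binom{k+1}{d}$ such pairs. Hence $\sum_{j\le d}\binom kj\le\binom kd+d\binom{k+1}d$, which is (7). □

For $k=d$, inequality (7) reads $2^d-1\le d(d+1)$, and this fails for $d\ge5$.

Now let $k=2d-r\ge d$ with $r\ge2$. The left side of (7) is at least $2^{k-1}$. Hoeffding's bound on the binomial tail gives
$$\binom{k+1}{d}\le2^{k+1}e^{-(r-1)^2/(4d)}.$$
So (7) forces $r\le1+2\sqrt{d\log(4d)}$. Together with Section 3.4, this proves Theorem 3. □
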